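\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof:~}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of an Input / Output Stability Criterion for a Damped String coupled with an Ordinary Differential System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barreau, Gouaisbaut, Seuret and Sipahi used Quadratic Separation to obtain a hierarchy of linear matrix inequalities (LMIs) for a linear ordinary differential equation in feedback with a string with positive boundary damping. A short time-domain proof is given that, at any order, their LMI in strict form implies input/output stability. D'Alembert's formula and a completion of squares show that the separator is an exact time derivative along the trajectories, up to the remainder in Bessel's inequality. One integration then bounds the energy of the output, without transfer function, separation theorem or stability theory of neutral equations. The original statement is printed with a non-strict LMI, and a scalar example shows that this reading is false.
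\end{abstract}

\section{Introduction}

When a control signal reaches a plant through an elastic medium, such as a cable or a drill pipe, the closed loop couples an ordinary differential equation (ODE) with a string equation. Two families of linear matrix inequalities (LMIs) for the stability of the loop considered here come from the Bessel--Legendre method for time-delay systems \cite{seuret}. The first one rests on a Lyapunov functional in Riemann coordinates \cite{lyap}. The second one, which has fewer decision variables, is the main theorem of Barreau, Gouaisbaut, Seuret and Sipahi \cite[Theorem~4]{source}. The present paper simplifies the proof of that theorem.

The argument of \cite{source}, the only one we know for this criterion, takes place in the frequency domain. The string is replaced by its transfer function, and the loop is rewritten as a feedback with a complex uncertainty made of four blocks. Each block is bounded on the right half-plane, the neutral one by enclosing it in a disk. The Quadratic Separation theorem of \cite{peaucelle} then excludes unstable poles. Since the loop is of neutral type, the return from pole locations to the energy of the output calls on the stability theory of neutral equations \cite[Section~3.3]{source}.

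Here the LMI is evaluated directly on a trajectory. The tools are classical. The reduction of a wave equation to a difference equation can be found in \cite{cooke}, and Lyapunov--Krasovskii functionals for coupled differential-difference systems in \cite{pepe,feng}. The projections of the state are those of \cite{source}. Apart from its last term, our functional has the form used in \cite{seuret}. The closing step, Finsler's lemma followed by an integration, is the standard dissipativity argument, see \cite{scherer}. The closest work in method is \cite{iqc}, which combines this step with Legendre projections. There the multipliers have to be found for each partial differential equation, and this is done for the transport equation.

Section~2 describes the system and its solutions. Section~3 derives the only property of the string that is needed. The theorem is stated and proved in Section~4, and Section~5 discusses two examples.

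Our contribution is to observe that the block of the separator which encodes the disk is, along any trajectory, an exact difference of two squares of the same boundary signal (Lemma~\ref{lem:string}). This removes the Laplace transform, the complex bounds, the separation theorem and the theory of neutral equations. From the original proof, only the differentiation rule for Legendre polynomials and Bessel's inequality remain. The new proof also covers all finite-energy initial conditions and a semidefinite matrix $P_N$.

One correction to the statement is necessary. The LMI of \cite[Theorem~4]{source} is printed with $\succeq 0$, and Section~\ref{sec:counter} shows that the theorem is false if this is taken literally. We prove it with $\succ 0$, the usual form of the Quadratic Separation condition, and with no other added assumption.

\medskip
\textbf{Notations:} We write $\R^+=[0,+\infty)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\R^+)$. The operators $\col$ and $\diag$ stack their arguments vertically and diagonally. For a symmetric matrix, $P\succ0$ and $P\succeq0$ mean positive definite and positive semidefinite. The columns of $G^\perp$ form a basis of $\ker G$. A signal $y$ delayed by $h$ is denoted by $y_h=y(\cdot-h)$, while the subscripts $x$ and $t$ stand for partial derivatives.

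\section{Problem Statement}

\subsection{Problem formulation}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times1}$ and $K\in\R^{1\times n}$. As in \cite{source}, the speed $c$ and the damping $c_0$ are positive. For $t\geq0$ and $x\in[0,1]$, the system reads
\begin{subequations}\label{eq:problem}
\begin{align}
	\dot X(t)&=AX(t)+B\big(u(1,t)+r(t)\big), \label{eq:ode}\\
	u_{tt}(x,t)&=c^2u_{xx}(x,t), \label{eq:wave}\\
	u(0,t)&=KX(t), \label{eq:dirichlet}\\
	u_x(1,t)&=-c_0u_t(1,t). \label{eq:damping}
\end{align}
\end{subequations}
The initial condition for $(X,u,u_t)$ is any $(X_0,u_0,v_0)\in\R^n\times H^1(0,1)\times L^2(0,1)$ with $u_0(0)=KX_0$. We set
\[
	Y=KX,\qquad w=u(1,\cdot),\qquad \tau=\frac1c,\qquad \alpha=\frac{1-cc_0}{1+cc_0}\in(-1,1).
\]

\begin{de}
We call system \eqref{eq:problem} \textbf{input/output stable} if $Y\in L^2(\R^+)$ for every input $r\in L^2(\R^+)$ and every initial condition.
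\end{de}

\subsection{Existence and Uniqueness of the Solution}

Since $r$ is only square integrable, we work with finite-energy solutions, which include the strong solutions of \cite{source}. This means that $X\in H^1_{loc}(\R^+)$, that $u$ is given by d'Alembert's formula
\[
	u(x,t)=f(t-\tau x)+g(t+\tau x),\qquad f\in H^1_{loc}([-\tau,+\infty)),\quad g\in H^1_{loc}(\R^+),
\]
and that \eqref{eq:ode}, \eqref{eq:dirichlet} and \eqref{eq:damping} hold for almost every $t$.

Condition \eqref{eq:damping} reads $g'(t+\tau)=\alpha f'(t-\tau)$. A constant can be added to $f$ and subtracted from $g$ without changing $u$. As $1+\alpha\neq0$, exactly one choice of this constant gives, for all $t\geq0$,
\begin{equation}\label{eq:fg}
	g(t+\tau)=\alpha f(t-\tau),\qquad w(t)=(1+\alpha)f(t-\tau),\qquad Y(t)=f(t)+g(t).
\end{equation}
With this choice, the initial condition determines $f$ on $[-\tau,0]$ and $g$ on $[0,\tau]$. On the successive intervals $[k\tau,(k+1)\tau]$, $k\geq0$, the signals $w$ and $g$ are then already known, \eqref{eq:ode} gives $X$, and $f=KX-g$. The condition $u_0(0)=KX_0$ makes $f$ continuous at $0$. Hence there is a unique solution on $\R^+$.

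\section{Input / Output Analysis}

The string enters the stability proof only through the following relation between its two ends.

\begin{lemma}\label{lem:string}
Let $\gamma=\frac{1+\alpha}{1-\alpha^2}$ and $\beta=\frac{\alpha^2}{1-\alpha^2}\geq0$. Every solution of \eqref{eq:problem} satisfies, for $t\geq2\tau$,
\begin{equation}\label{eq:string}
	(1-\alpha^2)\gamma^2\,Y_\tau^2-2\gamma\,Y_\tau w+w^2=\beta\left(w_{2\tau}^2-w^2\right).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:fg}, $Y_\tau=f_\tau+\alpha f_{3\tau}$ for $t\geq2\tau$, so that $(1+\alpha)Y_\tau=w+\alpha w_{2\tau}$. Multiplied by $1-\alpha^2$, the left-hand side of \eqref{eq:string} equals
$\big((1+\alpha)Y_\tau-w\big)^2-\alpha^2w^2=\alpha^2\big(w_{2\tau}^2-w^2\big)$.
\end{proof}

\section{Robust Stability Analysis}

\subsection{Motivations and main theorem}

The right-hand side of \eqref{eq:string} is minus the derivative of the nonnegative quantity $\beta\int_{t-2\tau}^tw^2$. Its left-hand side is one of the four terms of the separator of \cite{source}, and the other three can be treated in the same way.

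We first recall the matrices of \cite{source}. For an integer $N\geq0$, with $k=0,\dots,N$ and $j=0,\dots,N-1$, let
\[
	e=\col(1,\dots,1)\in\R^{N+1},\qquad \bar e=\col\big((-1)^k\big)_k,\qquad \tilde I_N=\diag\Big(\tfrac1{\sqrt{2k+1}}\Big)_k,
\]
\[
	L_N=[\ell_{kj}]\in\R^{(N+1)\times N},\qquad
	\ell_{kj}=\begin{cases}c\,(2j+1)\big(1-(-1)^{k+j}\big)&\text{if }j<k,\\0&\text{otherwise,}\end{cases}
\]
and let $J_N$ consist of the first $N$ rows of $\tilde I_N$. Set $G_N=\begin{bmatrix}\mathcal E_N&-\mathcal A_N\end{bmatrix}$, where
\[
	\mathcal E_N=\begin{bmatrix}
		I_n&0&0&0&0\\
		0&I_N&0&0&0\\
		0&0&1&0&0\\
		0&0&0&1&0\\
		-K&0&0&0&1\\
		0&0&e&-\bar e&0
	\end{bmatrix},\qquad
	\mathcal A_N=\begin{bmatrix}
		A&0&0&B&0\\
		0&0&0&0&J_N\\
		K&0&0&0&0\\
		0&0&1&0&0\\
		0&0&0&0&0\\
		0&L_N&0&0&\tilde I_N
	\end{bmatrix}.
\]
The block columns have widths $(n,N,1,1,1)$ and $(n,N,1,1,N+1)$, and blocks of size zero are omitted when $N=0$. The separator is
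\[
	\Theta_N=\begin{bmatrix}\Theta_{N,1}&\Theta_{N,2}\\ \Theta_{N,2}^\top&\Theta_{N,3}\end{bmatrix},\qquad
	\begin{aligned}
		\Theta_{N,1}&=\diag\big(0_{n+N},\,-Q,\,R(1-\alpha^2)\gamma^2,\,-\tau^2S\big),\\
		\Theta_{N,2}&=\diag\big(-P_N,\,0,\,-R\gamma,\,0_{1\times(N+1)}\big),\\
		\Theta_{N,3}&=\diag\big(0_{n+N},\,Q,\,R,\,SI_{N+1}\big).
	\end{aligned}
\]

\begin{theo}\label{theo:main}
Let $c,c_0>0$ and $N\geq0$. Assume that a matrix $P_N\succeq0$ of size $n+N$ and scalars $Q,R,S\geq0$ satisfy
\begin{equation}\label{eq:LMI}
	(G_N^\perp)^\top\,\Theta_N\,G_N^\perp\succ0.
\end{equation}
Then system \eqref{eq:problem} is input/output stable. Moreover, there is a constant $\kappa$ such that $\|Y\|\leq\kappa\|r\|$ for all $r\in L^2(\R^+)$ when the initial condition is zero.
\end{theo}

\begin{remark}
For $P_N\succ0$, this is \cite[Theorem~4]{source} with the strict inequality. The case $N=0$ gives \cite[Theorem~3]{source} in the same sense.
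\end{remark}

\subsection{Proof of Theorem~\ref{theo:main}}

Fix a solution of \eqref{eq:problem}. We attach to it a vector which lies in $\ker G_N$ up to the input, evaluate the separator on this vector, and integrate. Relations between signals are meant for almost every $t\geq2\tau$.

\paragraph{Legendre polynomials and Bessel inequality}
The Legendre polynomials $\mathcal L_k$, shifted to $[-\tau,0]$, are orthogonal and satisfy (see \cite{courant,seuret})
\[
	\int_{-\tau}^0\mathcal L_k^2=\frac{\tau}{2k+1},\qquad \mathcal L_k(0)=1,\qquad \mathcal L_k(-\tau)=(-1)^k,\qquad \mathcal L_k'=\sum_{j<k}\ell_{kj}\mathcal L_j.
\]
For $k=0,\dots,N$, let $\chi_k(t)=\int_{-\tau}^0Y(t+\theta)\mathcal L_k(\theta)\,d\theta$ and $\nu_k=\sqrt{2k+1}\,\dot\chi_k$. Write $\chi=\col(\chi_0,\dots,\chi_{N-1})$ and $\nu=\col(\nu_0,\dots,\nu_N)$. An integration by parts gives
\begin{equation}\label{eq:parts}
	\dot\chi_k=\int_{-\tau}^0\dot Y(t+\theta)\mathcal L_k(\theta)\,d\theta=Y-(-1)^kY_\tau-\sum_{j<k}\ell_{kj}\chi_j,
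\end{equation}
and Bessel's inequality for $\theta\mapsto\dot Y(t+\theta)$ reads
\begin{equation}\label{eq:bessel}
	|\nu|^2\leq\tau\int_{t-\tau}^t\dot Y(s)^2\,ds.
\end{equation}
Define
\[
	\zeta=\col\big(\dot X,\ \dot\chi,\ Y,\ Y_\tau,\ \dot Y,\ \ X,\ \chi,\ Y_\tau,\ w,\ \nu\big).
\]
The first block row of $G_N\zeta$ is $\dot X-AX-Bw=Br$. The next four are $\dot\chi-J_N\nu$, $Y-KX$, $Y_\tau-Y_\tau$ and $\dot Y-K\dot X$, which vanish by definition. The last one vanishes by \eqref{eq:parts}. Thus
\begin{equation}\label{eq:residual}
	G_N\zeta=\col(Br,0).
\end{equation}

\paragraph{The separator as a time derivative}
With $\xi=\col(X,\chi)$, the definition of $\Theta_N$ gives
\begin{equation}\label{eq:expand}
\begin{split}
	\zeta^\top\Theta_N\zeta={}&-2\xi^\top P_N\dot\xi+Q\big(Y_\tau^2-Y^2\big)+S\big(|\nu|^2-\tau^2\dot Y^2\big)\\
	&+R\big((1-\alpha^2)\gamma^2Y_\tau^2-2\gamma Y_\tau w+w^2\big).
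\end{split}
\end{equation}
By Lemma~\ref{lem:string}, the last term is $R\beta(w_{2\tau}^2-w^2)$. Now consider the nonnegative, locally absolutely continuous function
\[
	V(t)=\xi^\top P_N\xi+Q\int_{t-\tau}^tY(s)^2ds+\tau S\int_{t-\tau}^t(s-t+\tau)\dot Y(s)^2ds+R\beta\int_{t-2\tau}^tw(s)^2ds.
\]
Its derivative is
\[
	\dot V=2\xi^\top P_N\dot\xi+Q\big(Y^2-Y_\tau^2\big)+S\Big(\tau^2\dot Y^2-\tau\int_{t-\tau}^t\dot Y(s)^2ds\Big)+R\beta\big(w^2-w_{2\tau}^2\big).
\]
Adding this to \eqref{eq:expand} and using \eqref{eq:bessel}, we get
\begin{equation}\label{eq:key}
	\dot V+\zeta^\top\Theta_N\zeta=S\Big(|\nu|^2-\tau\int_{t-\tau}^t\dot Y(s)^2ds\Big)\leq0.
\end{equation}

\paragraph{Energy of the output}
There is an integer $m\geq1$, depending only on $\Theta_N$ and $G_N$, such that
\begin{equation}\label{eq:finsler}
	\eta^\top\Theta_N\eta+m|G_N\eta|^2\geq\frac1m|\eta|^2\qquad\text{for all vectors }\eta.
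\end{equation}
This is Finsler's lemma: the subsets of the unit sphere on which \eqref{eq:finsler} holds strictly are open and increase with $m$; they cover the sphere by \eqref{eq:LMI}; so, by compactness, one of them is the whole sphere.

Take $\eta=\zeta(t)$. Since $Y$ is a component of $\zeta$, relations \eqref{eq:residual}, \eqref{eq:key} and \eqref{eq:finsler} give
\[
	\dot V+\frac1mY^2\leq m|B|^2r^2.
\]
Integrating over $[2\tau,T]$, dropping $V(T)\geq0$ and letting $T\to+\infty$, we obtain
\[
	\int_{2\tau}^{+\infty}Y(t)^2dt\leq mV(2\tau)+m^2|B|^2\|r\|^2.
\]
As $Y$ is continuous on $[0,2\tau]$, it belongs to $L^2(\R^+)$.

If the initial condition is zero, delaying the input by $2\tau$ delays the solution and changes neither $\|r\|$ nor $\|Y\|$. We may then assume that the solution vanishes on $[0,2\tau]$. In that case $V(2\tau)=0$, which gives $\kappa=m|B|$. \hfill$\square$

\section{Examples}

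The two examples below concern the scope of the criterion and are not used in its proof.

\subsection{The non-strict LMI is not sufficient}\label{sec:counter}

Take $n=1$, $A=-1$, $B=K=1$, $c=1$ and $c_0=2$, so that $\tau=1$, $\alpha=-\frac13$ and $\gamma=\frac34$. Choose $N=0$, $P_0=Q=S=1$ and $R=4$. The kernel of $G_0$ consists of the vectors
\[
	\eta=\col(w-X,\ X,\ v,\ w-X,\ \ X,\ v,\ w,\ X-v),\qquad (X,v,w)\in\R^3,
\]
and for these
\begin{align*}
	\eta^\top\Theta_0\eta&=-2X(w-X)+(v^2-X^2)+(X-v)^2-(w-X)^2+(2v^2-6vw+4w^2)\\
	&=(X-v)^2+3(w-v)^2\geq0.
\end{align*}
So \eqref{eq:LMI} holds with $\succeq$ in place of $\succ$, and all the decision variables are positive.

Let $f$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$, and set
\[
	u(x,t)=f(t-x)-\tfrac13f(t+x-2),\qquad X=u(0,\cdot),\qquad r=\dot X+X-u(1,\cdot).
\]
This is a smooth solution of \eqref{eq:problem} with zero initial condition. For $t\geq3$ we have $u\equiv\frac23$, hence $r(t)=0$ and $Y(t)=\frac23$. The input has finite energy and the output does not.

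\subsection{An example where the LMI fails at every order}

Section~6.2 of \cite{source} considers
\[
	A=\begin{bmatrix}0&1\\-2&0.1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&0\end{bmatrix},
\]
and reports from computations that the criterion detects no stability for $cc_0<0.5$. Expression \eqref{eq:expand} accounts for this value.

\begin{proposition}
Under the assumptions of Theorem~\ref{theo:main}, the matrix $A+\rho BK$ is nonsingular for every $\rho$ in the closed interval with endpoints $1$ and $(cc_0)^{-1}$.
\end{proposition}

\begin{proof}
Suppose that $(A+\rho BK)X=0$ with $X\neq0$, and build $\zeta\neq0$ from the constant signals $X$, $Y=KX$ and $w=\rho Y$. They satisfy $\dot X=AX+Bw$, and the derivation of \eqref{eq:residual} did not use the string, so $G_N\zeta=0$. Only the last term of \eqref{eq:expand} remains. Since $2\gamma=1+(cc_0)^{-1}$ and $(1-\alpha^2)\gamma^2=(cc_0)^{-1}$, we find
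\[
	\zeta^\top\Theta_N\zeta=R\,Y^2(\rho-1)\big(\rho-(cc_0)^{-1}\big)\leq0,
\]
which contradicts \eqref{eq:LMI}.
\end{proof}

For the matrices above, $\det(A+\rho BK)=2-\rho$. The strict LMI is therefore infeasible at every order when $cc_0\leq\frac12$, in agreement with the computations of \cite{source}.

\section{Conclusion}

For a string with positive boundary damping, the strict LMI of \cite{source} implies input/output stability at every order, and the non-strict one does not in general. The proof comes down to identity \eqref{eq:key} and one integration. The same identity exhibits the Lyapunov--Krasovskii functional behind the separator, in which all the reflections along the string are accounted for by the single term $R\beta\int_{t-2\tau}^tw^2$. Enriching this term is a natural way to try to overcome the limitation seen in the second example.

\end{document}
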